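\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hS}{\widehat S}

\begin{document}

\title{Single cut and multicut SDDP with cut selection: finite convergence without extreme points, and the exact number of cuts to keep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study cut selection for single cut and multicut Stochastic Dual Dynamic Programming (SDDP) applied to multistage stochastic linear programs. For a class of strategies that contains Level 1, we prove almost sure convergence to an optimal policy in a finite number of iterations when the subproblems return arbitrary optimal solutions. We bound the expected number of iterations whose policy is not optimal, and the bound is attained up to an absolute constant.

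We then determine how many cuts must be kept when dual solutions are extreme points and ties are broken lexicographically. With $d$ state variables and $M_t$ realizations at stage $t$, the optimal value and an optimal first stage decision are found in finitely many iterations with $M_t(d+1)$ cuts in the stage $t$ subproblems of the single cut method, and with $d+M_{t+1}$ cuts in those of the multicut method. With one cut fewer, no strategy converges on all instances. We also find the exact number of cuts needed for an optimal policy.
\end{abstract}

\maketitle

\section{Introduction}

Multistage stochastic linear programs are usually too large to be solved as a single linear program. Stochastic Dual Dynamic Programming (SDDP) \cite{PP} decomposes them by stage and replaces each recourse function by a maximum of affine minorants, or cuts, computed along sampled scenarios. Its multicut version, called MuDA below, keeps one such approximation for each realization, as in \cite{BL}. See \cite{FR} for a survey. Almost sure convergence in a finite number of iterations was proved in \cite{PG}. Bounds on the number of iterations needed to reach a positive tolerance are given in \cite{Lan,ZS,FL} and, with polynomial dependence on the horizon for random sampling, in \cite{Lec}. These analyses concern approximations that only increase along the iterations.

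In practice cuts are also removed. Level 1 \cite{MPF} and the Territory algorithm \cite{PAA} keep the cuts that are highest at some trial point, and Limited Memory Level 1 (LML 1) \cite{G} keeps only the oldest highest cut at each trial point. Convergence of these strategies is proved in \cite{G} for deterministic problems. For stochastic problems, the closest result to ours is Theorem 1 of Guigues and Bandarra \cite{GB}. It gives almost sure finite convergence to an optimal policy for a family of nested selectors ranging from LML 1 to Level 1, provided that all subproblems return extreme points. It bounds neither the number of iterations nor the number of selected cuts.

Methods with few cuts are known in other settings. Ruszczy\'nski \cite{R} keeps only active cuts in a regularized method that has a separate subproblem at every node of the scenario tree. A single stage method with $n+1$ cuts in dimension $n$ is studied in \cite{ZGU}. The recent method of \cite{BGLM} uses two aggregated cuts per stage and finds approximate solutions of deterministic problems. To our knowledge, the number of cuts that SDDP needs in order to converge has not been determined. Our contributions are as follows.

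\begin{itemize}
\item[(A)] We prove finite convergence to an optimal policy without the extreme point assumption (Theorem \ref{th1}). This covers SDDP and MuDA without selection, with Level 1, and with the Territory algorithm. It also covers arbitrary selectors, nested or not, if they are applied after the backward pass. The theorem of \cite{GB} is a special case (Corollary \ref{cor}). For LML 1 applied during the backward pass, we show that the extreme point assumption cannot be removed (Proposition \ref{pr2}).

\item[(B)] We bound the number of iterations whose policy is not exactly optimal, in expectation and with an exponential tail. The bound on the expectation is attained up to a factor $14$, whatever the strategy (Proposition \ref{pr1}).

\item[(C)] We prove that one may discard, at every iteration, all cuts except bases of the subproblems just met. The lower bound and the first stage decision still become optimal after finitely many iterations (Theorem \ref{th2}). The number of cuts per stage then depends neither on the horizon nor on the iteration. Keeping one basis per node yields an optimal policy. These results use extreme dual solutions and lexicographic tie-breaking.

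\item[(D)] We show that the numbers of cuts in (C) are the smallest possible (Theorem \ref{th3}). With $d$ state variables, $M_t$ realizations at stage $t$, and $N_t=M_1\cdots M_t$, the number of cuts that is necessary and sufficient in the stage $t$ subproblems is:
\begin{center}
\smallskip
\begin{tabular}{|l|c|c|}
\hline
 & SDDP & MuDA\\
\hline
optimal value and first stage decision & $M_t(d+1)$ & $d+M_{t+1}$\\
\hline
optimal policy & $N_t(d+1)$ & $N_t(d+M_{t+1})$\\
\hline
\end{tabular}
\smallskip
\end{center}
In contrast, the strategies of \cite{GB} can select arbitrarily many cuts on deterministic two-stage problems with $d=1$.
\end{itemize}

Section \ref{sec:pb} states the problem and Section \ref{sec:alg} describes the algorithms. Convergence is proved in Section \ref{sec:conv}. Section \ref{sec:low} contains the lower bounds and the counterexample.

We write $\langle x,y\rangle=x^\top y$, and $\preceq$ denotes the lexicographic order.

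\section{Problem formulation and assumptions}\label{sec:pb}

Let $T\ge2$, let $x_0\in\R^n$ be given, and set $\cQ_{T+1}\equiv0$. For $t=1,\ldots,T$, let $\cQ_t(x_{t-1})=\mathbb{E}[\fQ_t(x_{t-1},\xi_t)]$, where $\xi_t=(A_t,B_t,b_t,c_t)$ and
\begin{equation}\label{dp}
\begin{aligned}
\fQ_t(x_{t-1},\xi_t)&=\inf\{\langle c_t,x_t\rangle+\cQ_{t+1}(x_t):x_t\in X_t(x_{t-1},\xi_t)\},\\
X_t(x_{t-1},\xi_t)&=\{x_t\in\R^n:A_tx_t+B_tx_{t-1}=b_t,\ x_t\ge0\}.
\end{aligned}
\end{equation}
The optimal value is $\cQ_1(x_0)$. Our assumptions on the problem are those of \cite{GB}:
\begin{itemize}
\item[(H1)] The vectors $\xi_t$ are independent. The vector $\xi_t$ takes the values $\xi_{tj}=(A_{tj},B_{tj},b_{tj},c_{tj})$ with probabilities $p_{tj}>0$, $j=1,\ldots,M_t$, and $M_1=1$.
\item[(H2)] Let $\cX_0=\{x_0\}$ and let $\cX_t$ be the union of the sets $X_t(x,\xi_{tj})$ over $x\in\cX_{t-1}$ and $j\le M_t$. Each of these sets $X_t(x,\xi_{tj})$ is nonempty and bounded.
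\end{itemize}
Each $\fQ_t(\cdot,\xi_{tj})$ is the value function of a linear program and is finite on $\cX_{t-1}$. It is therefore a proper polyhedral convex function on $\R^n$.

Let $d\ge1$ be such that only the first $d$ columns of the matrices $B_{tj}$ can be nonzero; one may always take $d=n$. The vector $s(x)$ of the first $d$ components of $x$ is the \emph{state}. A function of $x$ that depends only on $s(x)$ is also regarded as a function of the state.

A \emph{node} of stage $t$ is a sequence $\nu=(j_1,\ldots,j_t)$ of realization indices. There are $N_t=M_1\cdots M_t$ of them. The children of $\nu$ are the nodes $(\nu,j)$, and the node of stage $1$ is the root.

\section{Algorithms}\label{sec:alg}

\subsection{Single cut and multicut stochastic decomposition}

To treat both methods together, fix a partition $\cG_t$ of $\{1,\ldots,M_t\}$ into $G_t$ \emph{groups}, the largest of which has $m_t$ elements. For $g\in\cG_t$ set
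\[
F_{tg}=\sum_{j\in g}p_{tj}\fQ_t(\cdot,\xi_{tj}),\qquad\text{so that}\qquad\cQ_t=\sum_{g\in\cG_t}F_{tg}.
\]
SDDP corresponds to $(G_t,m_t)=(1,M_t)$ and MuDA to $(G_t,m_t)=(M_t,1)$.

A \emph{cut} for $F_{tg}$ is an affine function $C(x)=\theta_C+\langle\beta_C,x\rangle$, depending only on the state, with $C\le F_{tg}$. A \emph{bundle} of stage $t$ is a family $S=(S_g)_{g\in\cG_t}$, where $S_g$ is a finite nonempty set of cuts for $F_{tg}$. We write
\[
|S|=\sum_g|S_g|,\qquad F_{tg}[S]=\max_{C\in S_g}C,\qquad\cQ_t[S]=\sum_gF_{tg}[S].
\]
Unions and inclusions of bundles are taken group by group. Stage $T+1$ has no group, and $\cQ_{T+1}[S]\equiv0$.

A \emph{subproblem} is a triple $P=(t,x,j)$ with $x\in\cX_{t-1}$. Subproblems with the same $t$, $s(x)$ and $j$ are identified. The true value of $P$ is $v^*(P)=\fQ_t(x,\xi_{tj})$. Its value for a bundle $S$ of stage $t+1$ is
\begin{equation}\label{primal}
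v(P,S)=\min_{y,f}\Big\{\langle c_{tj},y\rangle+\sum_gf_g:\ y\in X_t(x,\xi_{tj}),\ f_g\ge C(y)\text{ for }g\in\cG_{t+1},\ C\in S_g\Big\}.
\end{equation}
The dual problem is
\begin{equation}\label{dual}
\max_{\lambda,\ \mu\ge0}\Big\{\langle\lambda,b_{tj}-B_{tj}x\rangle+\sum_{g,C}\mu_{gC}\theta_C:\ A_{tj}^\top\lambda-\sum_{g,C}\mu_{gC}\beta_C\le c_{tj},\ \sum_{C\in S_g}\mu_{gC}=1\text{ for all }g\Big\}.
\end{equation}
We always have $v(P,S)\le v^*(P)$, with equality if $t=T$. Consequently, if $y$ is optimal in \eqref{primal}, then
\begin{equation}\label{exact}
\cQ_{t+1}[S](y)=\cQ_{t+1}(y)\quad\Longrightarrow\quad v(P,S)=v^*(P)\text{ and $y$ is optimal in \eqref{dp}}.
\end{equation}

\medskip
\noindent\textbf{Step 1: Initialization.} For $t=2,\ldots,T$, a bundle $S_t^0$ with one cut per group is given. Set $k=1$.

\medskip
\noindent\textbf{Step 2: Forward pass.} Sample a path $(j_1^k,\ldots,j_T^k)$ and set $x_0^k=x_0$. For $t=1,\ldots,T$, let the \emph{trial point} $x_t^k$ be an optimal $y$ in \eqref{primal} for $(t,x_{t-1}^k,j_t^k)$ and $S_{t+1}^{k-1}$. The value $z_{\inf}^k$ of the first stage problem is a lower bound on $\cQ_1(x_0)$.

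\medskip
\noindent\textbf{Step 3: Backward pass.} For $t=T,\ldots,2$, proceed as follows. For each $j$, find an optimal solution $(\lambda^j,\mu^j)$ of \eqref{dual} for $(t,x_{t-1}^k,j)$ and $\hS_{t+1}^k$. For $g\in\cG_t$ form
\[
C_{tg}^k(x)=\sum_{j\in g}p_{tj}\Big(\langle\lambda^j,b_{tj}-B_{tj}x\rangle+\sum_{h,C}\mu^j_{hC}\theta_C\Big).
\]
Then select the bundle $\hS_t^k$ to be used in the rest of this pass.

\medskip
\noindent\textbf{Step 4.} Select the bundles $S_t^k$, increase $k$ by one, and return to Step 2.

\medskip
By linear programming duality, with the value $+\infty$ for infeasible problems,
\begin{equation}\label{cut}
C_{tg}^k(x)\le\sum_{j\in g}p_{tj}\,v\big((t,x,j),\hS_{t+1}^k\big)\le F_{tg}(x)\quad\text{for all }x,
\end{equation}
and the first inequality is an equality at $x=x_{t-1}^k$. We denote by $U_t^k$ the bundle obtained by adding the new cuts $C_{tg}^k$, $g\in\cG_t$, to $S_t^{k-1}$.

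\subsection{Cut selection based on trial points}

A \emph{strategy} chooses $\hS_t^k$ and $S_t^k$ among the initial cuts and the cuts computed so far. In \cite{GB} the two bundles are equal.

We call $C_{tg}^k$ \emph{improving} if $C_{tg}^k(x_{t-1}^k)>F_{tg}[S_t^{k-1}](x_{t-1}^k)$. A cut for $F_{tg}$ is \emph{highest at $x$ at iteration $k$} if it is exceeded at $x$ neither by one of $C_{tg}^1,\ldots,C_{tg}^k$ nor by $F_{tg}[S_t^{k-1}]$. In particular, a cut equal to $F_{tg}$ at $x$ is highest there at every iteration. We consider two conditions, for $t=2,\ldots,T$:
\begin{itemize}
\item[(C1)] If $C_{tg}^i$ is improving and is highest at $x_{t-1}^i$ at iteration $k\ge i$, then $F_{tg}[S_t^k](x_{t-1}^i)\ge C_{tg}^i(x_{t-1}^i)$.
\item[(C2)] If none of the cuts $C_{tg}^k$, $g\in\cG_t$, is improving, then $\hS_t^k$ contains every cut of $S_t^{k-1}$ that is highest, at iteration $k$, at one of $x_{t-1}^1,\ldots,x_{t-1}^{k-1}$.
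\end{itemize}
Condition (C1) weakens the monotonicity at trial points assumed in \cite{G}.

\begin{example}[Level 1 and Territory algorithm]
Take $\hS_t^k=S_t^k$. For each trial point, Level 1 selects all the cuts that are largest there among the computed cuts. The Territory algorithm does the same among the cuts of $U_t^k$. Both satisfy (C1) and (C2), as does the strategy that keeps every cut.
\end{example}

\begin{example}[Selectors]\label{ex:sel}
For each trial point and group, list by increasing iteration number the computed cuts that are largest at this point. If the list has length $m$, a selector keeps the cuts whose positions belong to a prescribed nonempty set $\mathcal S(m)\subseteq\{1,\ldots,m\}$. Condition (C1) always holds. The strategies of \cite{GB} use \emph{nested} selectors, $\mathcal S(m)\subseteq\mathcal S(m+1)$, with $\hS_t^k=S_t^k$; LML 1 is the case $\mathcal S(m)=\{1\}$. If selection is postponed to Step 4, so that $\hS_t^k=U_t^k$, then (C2) holds for every selector.
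\end{example}

\begin{example}[One trial point per cut]
Discard every new cut that is not improving. Store an improving cut together with its trial point, and delete permanently each cut of its group that it exceeds at the point stored with that cut. With $\hS_t^k=S_t^k$, conditions (C1) and (C2) hold.
\end{example}

\subsection{Cut selection with bounded memory}

Let $P=(t,x,j)$ with $t\le T-1$. Let $w(P,S)$ be the lexicographically smallest vector
\[
\Big(\langle c_{tj},y\rangle+\sum_gf_g,\ s(y),\ f\Big)
\]
over the feasible set of \eqref{primal}. It exists because the optimal set is nonempty and compact. If $w(P,S)=(v,s,f)$, then $v=v(P,S)$ and $f_g=F_{t+1,g}[S](s)$. If $S\subseteq S'$, then $w(P,S)\preceq w(P,S')$.

The next lemma is a standard consequence of Helly's theorem; compare \cite{A}.

\begin{lemma}\label{basis}
There is a bundle $S'\subseteq S$ with $w(P,S')=w(P,S)$ and $|S'|\le d+G_{t+1}$. We call it a \emph{basis} of $(P,S)$.
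\end{lemma}

\begin{proof}
The function $\varphi(s)=\min\{\langle c_{tj},y\rangle:y\in X_t(x,\xi_{tj}),\ s(y)=s\}$ is convex on the convex set $D=s(X_t(x,\xi_{tj}))$. Let
\[
E=\Big\{(s,f)\in D\times\R^{G_{t+1}}:\Big(\varphi(s)+\sum_gf_g,s,f\Big)\prec w(P,S)\Big\}.
\]
This set is convex. Indeed, $\{w:w\prec w(P,S)\}$ is convex and is stable under decreasing the first coordinate, and $\varphi$ is convex.

The set $E$ and the half-spaces $\{f_g\ge C(s)\}$, $C\in S_g$, have no common point. By Helly's theorem in $\R^{d+G_{t+1}}$, some subfamily of at most $d+G_{t+1}+1$ of these sets has no common point. It includes $E$, since the half-spaces intersect. The other members correspond to a set $S'$ of at most $d+G_{t+1}$ cuts. This set contains a cut of each group, since otherwise letting some $f_g\to-\infty$ would give a common point. Hence $S'$ is a bundle and $w(P,S')\succeq w(P,S)$. The reverse inequality follows from $S'\subseteq S$.
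\end{proof}

We consider two further conditions, for $t=1,\ldots,T-1$ and $k\ge1$:
\begin{itemize}
\item[(C3)] Let $P=(t,x_{t-1}^k,j)$ with $j$ in the same group as $j_t^k$. Then both $w(P,\hS_{t+1}^k)$ and $w(P,S_{t+1}^k)$ are $\succeq w(P,U_{t+1}^k)$.
\item[(C4)] Let $\nu$ be a node of stage $t$ visited by one of the first $k$ paths. Let $i\le k$ be its last visit and let $P=(t,x_{t-1}^i,j_t^i)$. Then both $w(P,\hS_{t+1}^k)$ and $w(P,S_{t+1}^k)$ are $\succeq w(P,U_{t+1}^i)$.
\end{itemize}

\begin{example}[Last bases]\label{ex:last}
Let $\hS_{t+1}^k=S_{t+1}^k$ be the union of one basis of $(P,U_{t+1}^k)$ for each subproblem $P$ in (C3). Delete all other cuts permanently. Then (C3) holds and the bundles have at most $m_t(d+G_{t+1})$ cuts. No past trial point is stored.
\end{example}

\begin{example}[One basis per node]\label{ex:node}
When a node of stage $t$ is visited at iteration $k$, with subproblem $P$, replace the cuts stored for this node by a basis of $(P,U_{t+1}^k)$. Let $\hS_{t+1}^k=S_{t+1}^k$ be the union of the bases stored at stage $t$. Then (C4) holds and the bundles have at most $N_t(d+G_{t+1})$ cuts.
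\end{example}

In both examples any further cuts may be selected as well, without affecting (C3) or (C4).

\section{Convergence analysis}\label{sec:conv}

The \emph{policy of iteration $k$} assigns to each node $\nu$ the decision $x_\nu^k$ that the forward pass would compute if the path visited $\nu$. We denote the corresponding subproblem by $P_\nu^k$. We assume:
\begin{itemize}
\item[(H3)] There is a filtration $(\cF_k)$ such that the results of iterations $1,\ldots,k$ and the policy of iteration $k+1$ are $\cF_k$-measurable. There are constants $\pi_t>0$ such that, given $\cF_{k-1}$, path $k$ visits each node of stage $t$ with probability at least $\pi_t$.
\end{itemize}
Ties may thus be broken differently at each iteration, as long as future samples are not used. The independent sampling of \cite{GB} gives $\pi_t=\prod_{\tau\le t}\min_jp_{\tau j}$.

A node $\nu$ of stage $t$ is \emph{exact} at iteration $k$ if $\cQ_{t+1}[S_{t+1}^{k-1}](x_\nu^k)=\cQ_{t+1}(x_\nu^k)$. Equivalently, $F_{t+1,g}[S_{t+1}^{k-1}]$ and $F_{t+1,g}$ agree at $x_\nu^k$ for every $g$. Nodes of stage $T$ are always exact. An iteration is \emph{exact} if all nodes are. In this case, by \eqref{exact}, its policy is optimal and $z_{\inf}^k=\cQ_1(x_0)$.

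We use L\'evy's form of the Borel--Cantelli lemma \cite[Section 12.15]{W}: if $E_k\in\cF_k$, then almost surely on the event $\{\sum_k\mathbb P(E_k\mid\cF_{k-1})=\infty\}$ infinitely many $E_k$ occur.

\subsection{Arbitrary optimal solutions}

Without extreme points, infinitely many different cuts and trial points can be generated. We count regions of the true recourse functions instead. A \emph{cell} of $F_{tg}$ is a class of points of $\cX_{t-1}$ at which $F_{tg}$ has the same subdifferential. Let $\Phi_t$ be the number of pairs $(g,\sigma)$ with $g\in\cG_t$ and $\sigma$ a cell of $F_{tg}$.

\begin{lemma}\label{cells}
The number $\Phi_t$ is finite. A cut that equals $F_{tg}$ at one point of a cell equals $F_{tg}$ on the whole cell.
\end{lemma}

\begin{proof}
Write $F=F_{tg}$ as a maximum of finitely many affine functions plus the indicator function of a polyhedron. Then $\partial F(x)$ is determined by the affine functions and constraints active at $x$, so there are finitely many cells.

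Let $C\le F$ be affine with $C(x)=F(x)$, and let $\partial F(x')=\partial F(x)$. Then $\beta_C\in\partial F(x')$. Hence $F(x')\le F(x)+\langle\beta_C,x'-x\rangle=C(x')\le F(x')$.
\end{proof}

\begin{theorem}\label{th1}
Let (H1), (H2), (H3) and (C1) hold, and let the subproblems return arbitrary optimal primal and dual solutions. Let $K$ be the total number of iterations that are not exact.
\begin{itemize}
\item[(i)] If (C2) holds at every iteration, then, with $\Phi=\sum_{t=2}^T\Phi_t$ and $\pi=\min_{t\le T-1}\pi_t$,
\begin{equation}\label{bound}
\mathbb E[K]\le2\sum_{t=1}^{T-1}\frac{\Phi_{t+1}}{\pi_t},\qquad\mathbb P(K\ge m)\le4^{\Phi}e^{-\pi m/2}\quad(m\ge1).
\end{equation}
\item[(ii)] If almost surely (C2) holds for all large $k$, then $K$ is almost surely finite.
\end{itemize}
In both cases, almost surely, the policy is optimal and $z_{\inf}^k=\cQ_1(x_0)$ for all large $k$.
\end{theorem}

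\begin{proof}
Let $t\le T-1$ and let $\sigma$ be a cell of $F_{t+1,g}$. The pair $(g,\sigma)$ is \emph{seen} after iteration $k$ if $x_t^i\in\sigma$ for some $i\le k$. It is \emph{closed} after iteration $k$ if, for some such $i$, the cut $C_{t+1,g}^i$ is improving and equals $F_{t+1,g}$ at $x_t^i$. By (C1) and Lemma \ref{cells},
\begin{equation}\label{closed}
(g,\sigma)\text{ closed after iteration }k\quad\Longrightarrow\quad F_{t+1,g}[S_{t+1}^k]=F_{t+1,g}\text{ on }\sigma.
\end{equation}
Let $Z_t^k$ be the number of these pairs that are seen plus the number that are closed, after iteration $k$. It is nondecreasing in $k$, and $0=Z_t^0\le Z_t^k\le2\Phi_{t+1}$.

Call a node $\nu$ of stage $t$ \emph{settled} at iteration $k$ if it is exact and every pair $(g,\sigma)$ with $x_\nu^k\in\sigma$ is seen after iteration $k-1$. Nodes of stage $T$ are settled. Let $\tau_k$ be the largest stage that has an unsettled node, and let $\nu_k$ be the first such node in a fixed order. Set $\tau_k=0$ if all nodes are settled. These objects are $\cF_{k-1}$-measurable, and $K\le\#\{k:\tau_k>0\}$.

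\smallskip
\textbf{a.} \emph{If $\tau_k=t>0$, path $k$ visits $\nu_k$, and (C2) holds at iteration $k$, then $Z_t^k\ge Z_t^{k-1}+1$.}

Put $x=x_t^k$. If a pair $(g,\sigma)$ with $x\in\sigma$ was not seen before, it is seen now and we are done. Otherwise $\nu_k$ is not exact, so there is a group $g$ with
\begin{equation}\label{gap}
F_{t+1,g}[S_{t+1}^{k-1}](x)<F_{t+1,g}(x).
\end{equation}
Let $\sigma$ be the cell of $F_{t+1,g}$ containing $x$. By \eqref{closed}, $(g,\sigma)$ is not closed after iteration $k-1$. We claim that
\begin{equation}\label{back}
v(P_j,\hS_{t+2}^k)=v^*(P_j)\quad\text{for every }P_j=(t+1,x,j).
\end{equation}
Given the claim, \eqref{cut} yields $C_{t+1,g}^k(x)=F_{t+1,g}(x)$. This cut is improving by \eqref{gap}, so $(g,\sigma)$ becomes closed, which proves \textbf{a}.

The claim is clear if $t+1=T$, so let $t+1<T$. All children of $\nu_k$ are settled. In particular the sampled child is exact, so no cut $C_{t+2,h}^k$ is improving and (C2) applies at stage $t+2$.

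Fix $j$ and let $y$ be the decision of the policy at the child $(\nu_k,j)$. Let $S'\subseteq S_{t+2}^{k-1}$ consist of the cuts that attain the maximum of their group at $y$. Since the child is exact, each cut of $S'_h$ equals $F_{t+2,h}$ at $y$. Since the child is settled, the cell of $y$ contains an earlier trial point. By Lemma \ref{cells} the cut equals $F_{t+2,h}$ at that point too, and is therefore highest there. Thus (C2) gives $S'\subseteq\hS_{t+2}^k$.

The functions $\cQ_{t+2}[S']$ and $\cQ_{t+2}[S_{t+2}^{k-1}]$ agree near $y$. By convexity, $y$ remains optimal for $P_j$ with the bundle $S'$. By \eqref{exact}, $v^*(P_j)=v(P_j,S')\le v(P_j,\hS_{t+2}^k)\le v^*(P_j)$, which is \eqref{back}.

\smallskip
\textbf{b.} Under the hypothesis of (i), item \textbf{a} and (H3) give
\[
\mathbb E[Z_t^k-Z_t^{k-1}\mid\cF_{k-1}]\ge\pi_t\mathbf 1_{\{\tau_k=t\}}.
\]
Summing over $k$, we get $\mathbb E\,\#\{k:\tau_k=t\}\le2\Phi_{t+1}/\pi_t$. This proves the first bound.

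For the second, let $Z^k=\sum_tZ_t^k\le2\Phi$ and $K_k=\#\{i\le k:\tau_i>0\}$. On $\{\tau_k>0\}$ we have $\mathbb E[2^{Z^{k-1}-Z^k}\mid\cF_{k-1}]\le1-\pi/2$. Hence $2^{-Z^k}(1-\pi/2)^{-K_k}$ is a supermartingale starting at $1$, and $\mathbb E[(1-\pi/2)^{-K_k}]\le4^\Phi$. Apply Markov's inequality and let $k\to\infty$.

\smallskip
\textbf{c.} For (ii), apply L\'evy's lemma to the events $E_k=\{\tau_k>0\text{ and path $k$ visits }\nu_k\}$. Almost surely on $\{K=\infty\}$, infinitely many of them occur. By \textbf{a}, $Z^k$ would then be unbounded, which is impossible.
\end{proof}

\begin{remark}
For two-stage problems, iteration counts in terms of the pieces of the recourse function appear in \cite{BL}. The propagation of exactness from the children of a node to the node is analogous to the saturation argument of \cite{Lan}.
\end{remark}

\subsection{Extreme dual solutions and bounded memory}

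We now use the following assumptions:
\begin{itemize}
\item[(H4)] The dual solutions in the backward pass are extreme points of the feasible set of \eqref{dual}.
\item[(H5)] For each node $\nu$ of stage $t\le T-1$, $s(x_\nu^k)$ is the state component of $w(P_\nu^k,S_{t+1}^{k-1})$.
\end{itemize}
Assumption (H5) is only a tie-breaking rule. It holds automatically when optimal states are unique. The next lemma is the usual finiteness argument of \cite{PG}.

\begin{lemma}\label{finite}
Under (H1), (H2) and (H4), all cuts belong to a finite set that depends only on the problem, the groups and the initial cuts.
\end{lemma}

\begin{proof}
We argue by backward induction. Suppose that finitely many bundles of stage $t+1$ are possible, as is the case for $t=T$. The feasible set of \eqref{dual} does not depend on $x$. So finitely many such sets occur at stage $t$, each with finitely many extreme points. Hence finitely many cuts and bundles of stage $t$ are possible. Listing a cut several times in \eqref{primal}, as in \cite{GB}, creates no further cuts, because an extreme point gives positive weight to at most one copy.
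\end{proof}

\begin{corollary}[Theorem 1 of \cite{GB}]\label{cor}
Under (H1)--(H4), nested selectors with $\hS_t^k=S_t^k$ almost surely yield an optimal policy at every sufficiently late iteration. The primal solutions need not be extreme points.
\end{corollary}

\begin{proof}
By Lemma \ref{finite}, from some iteration on each new cut is a copy of an earlier one. Each list in Example \ref{ex:sel} can then only be extended at its end. Since the selectors are nested, $S_t^{k-1}\subseteq S_t^k$. Thus (C2) holds for large $k$, and Theorem \ref{th1}(ii) applies.
\end{proof}

Under (C3), a cut needed at one node may be lost as soon as another node is sampled, so the counters $Z_t^k$ no longer measure progress. We use instead a lexicographic quantity attached to a path of nodes that are not exact.

\begin{theorem}\label{th2}
Let (H1)--(H5) hold.
\begin{itemize}
\item[(i)] Under (C3), almost surely, for all large $k$ we have $z_{\inf}^k=\cQ_1(x_0)$ and $x_1^k$ is an optimal first stage decision. This is achieved with at most $m_t(d+G_{t+1})$ cuts in the bundles of stage $t+1$, for all $t$ simultaneously.
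\item[(ii)] Under (C4), almost surely, all sufficiently late iterations are exact, so their policies are optimal. This is achieved with at most $N_t(d+G_{t+1})$ cuts in the bundles of stage $t+1$, for all $t$ simultaneously.
\end{itemize}
\end{theorem}

\begin{proof}
The numbers of cuts are those of Examples \ref{ex:last} and \ref{ex:node}. For a node $\nu$ of stage $t\le T-1$, write $w_\nu^k=w(P_\nu^k,S_{t+1}^{k-1})$. If $w_\nu^k=(v,s,f)$, then by (H5) $\nu$ is exact if and only if $f_g=F_{t+1,g}(s)$ for all $g$. Items \textbf{a}--\textbf{d} prove (i), and items \textbf{e}--\textbf{f} prove (ii).

\smallskip
\textbf{a.} \emph{An exact root stays exact.} Let $\nu$ be the root. Its subproblem is fixed, so $w_\nu^k$ is nondecreasing by (C3). If the root is exact at iteration $k$, then $w_\nu^k$ is attained at $(x_1^k,(F_{2g}(x_1^k))_g)$. This point is feasible in \eqref{primal} for every bundle, so $w_\nu^k$ never increases again. By \eqref{exact}, it now suffices to show that the root almost surely becomes exact.

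\smallskip
\textbf{b.} \emph{The signature.} Suppose that the root $\nu_1$ is not exact at iteration $k$. Given a node $\nu_t$ of stage $t$ that is not exact, define:
\begin{itemize}
\item $w_t=w_{\nu_t}^k=(v,s,f)$;
\item $g_{t+1}$, the first group, in a fixed order, with $f_g<F_{t+1,g}(s)$;
\item $i_{t+1}$, the smallest $j\in g_{t+1}$ such that $P=(t+1,x_{\nu_t}^k,j)$ satisfies $v(P,S_{t+2}^{k-1})<v^*(P)$, with $i_{t+1}=\infty$ if there is none.
\end{itemize}
If $i_{t+1}<\infty$, the child $\nu_{t+1}=(\nu_t,i_{t+1})$ is not exact, by \eqref{exact}, and we continue from it. The construction stops at some $\tau\le T-1$ with $i_{\tau+1}=\infty$. The \emph{signature} of iteration $k$ is
\[
\Sigma^k=(w_1,i_2,w_2,i_3,\ldots,w_\tau,i_{\tau+1}).
\]
A signature ends at its only infinite entry, so none is a proper prefix of another. Signatures are therefore totally ordered lexicographically.

The entries preceding $w_t$ determine the subproblem at $\nu_t$. By Lemma \ref{finite}, they leave finitely many possibilities for $w_t$. Hence the number of possible signatures is at most some deterministic $\rho<\infty$.

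Call iteration $k$ \emph{guided} if its path visits $\nu_\tau$ and $j_{\tau+1}^k\in g_{\tau+1}$. Given $\cF_{k-1}$, this has probability at least $\pi_*=\min_{t\le T}\pi_t$.

\smallskip
\textbf{c.} \emph{If iteration $k$ is guided and the root is not exact at iteration $k+1$, then $\Sigma^{k+1}\succ\Sigma^k$.}

Since the iteration is guided, $j_{t+1}^k\in g_{t+1}$ for all $t\le\tau$. So each subproblem $(t+1,x_{\nu_t}^k,j)$ with $t\le\tau$ and $j\in g_{t+1}$ either is covered by (C3), or belongs to stage $T$ and always has its true value. The subproblems at $\nu_1,\ldots,\nu_\tau$ are covered by (C3). Mark the entries of $\Sigma^{k+1}$ with primes, and let $t\le\tau$.

If the two signatures agree before $w_t$, the subproblem at $\nu_t$ is the same at both iterations. Then $w_t'\succeq w_t$ by (C3).

If they agree up to and including $w_t$, the state at $\nu_t$ and the group $g_{t+1}$ are the same at both iterations. By (C3), a subproblem $(t+1,x_{\nu_t}^k,j)$ with $j\in g_{t+1}$ that has its true value for $S_{t+2}^{k-1}$ also has it for $S_{t+2}^k$. Then $i_{t+1}'\ge i_{t+1}$.

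It remains to show that $w_\tau'\succ w_\tau$ when the signatures agree before $w_\tau$. Let $P$ be the subproblem at $\nu_\tau$, and write $w_\tau=(v,s,f)$ and $g=g_{\tau+1}$. Since $i_{\tau+1}=\infty$, all subproblems $(\tau+1,x_\tau^k,j)$ with $j\in g$ have their true values for $S_{\tau+2}^{k-1}$. By (C3) they also have them for $\hS_{\tau+2}^k$. Hence \eqref{cut} gives
\[
C_{\tau+1,g}^k(s)=F_{\tau+1,g}(s)>f_g.
\]
Thus $(s,f)$ violates a cut of $U_{\tau+1}^k$, and $w(P,U_{\tau+1}^k)\succ w_\tau$. By (C3), $w_\tau'\succ w_\tau$.

\smallskip
\textbf{d.} By \textbf{c}, the root cannot fail to be exact after $\rho$ consecutive guided iterations, since this would produce $\rho+1$ different signatures. So, whatever the past, the root is exact within $\rho$ further iterations with conditional probability at least $\pi_*^\rho$. The probability that it is not exact at iteration $m\rho+1$ is at most $(1-\pi_*^\rho)^m$. This proves (i).

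\smallskip
\textbf{e.} Now assume (C4). For a node $\nu$ of stage $t\le T-1$ whose last visit up to iteration $k$ is $i$, set $r_\nu^k=w(P_\nu^i,U_{t+1}^i)$. The event $\{w_\nu^k\ne r_\nu^{k-1}\}$ belongs to $\cF_{k-1}$. By L\'evy's lemma, the following hold almost surely for every such $\nu$:
\begin{itemize}
\item $\nu$ is visited infinitely often;
\item if $w_\nu^k\ne r_\nu^{k-1}$ for infinitely many $k$, then $\nu$ is visited at infinitely many of these $k$.
\end{itemize}
Fix an outcome with these properties. We show by forward induction on the stage that there are $P_\nu$ and $r_\nu$ with
\begin{equation}\label{stable}
P_\nu^k=P_\nu\quad\text{and}\quad w_\nu^k=r_\nu^k=r_\nu\quad\text{for all large }k.
\end{equation}
Suppose that $P_\nu^k$ is eventually constant, which is true at the root. For large $k$, (C4) gives $w_\nu^k\succeq r_\nu^{k-1}$. If $\nu$ is visited at iteration $k$ then $r_\nu^k\succeq w_\nu^k$, and otherwise $r_\nu^k=r_\nu^{k-1}$. So $r_\nu^k$ is eventually nondecreasing, hence eventually constant by Lemma \ref{finite}.

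A late visit with $w_\nu^k\ne r_\nu^{k-1}$ would increase $r_\nu^k$. There are therefore finitely many such visits, hence finitely many such $k$. This gives \eqref{stable} for $\nu$. By (H5) the state at $\nu$ is eventually constant, and so are the subproblems of its children.

\smallskip
\textbf{f.} We show by backward induction that each node is exact for all large $k$. This holds at stage $T$. Let $\nu$ be of stage $t\le T-1$, and suppose that its children are eventually exact.

For each child $\nu'$ we have $v(P_{\nu'},\hS_{t+2}^k)=v^*(P_{\nu'})$ for large $k$. This is automatic if $t+1=T$. Otherwise the first component of $r_{\nu'}$ is $v^*(P_{\nu'})$, by \eqref{exact} and \eqref{stable}, and (C4) applies.

Write $r_\nu=(v,s,f)$. At a late visit $k$ of $\nu$, \eqref{cut} therefore gives $C_{t+1,g}^k(s)=F_{t+1,g}(s)$ for all $g$. Since $r_\nu=w(P_\nu,U_{t+1}^k)$, it follows that $f_g=F_{t+1,g}(s)$ for all $g$. By \eqref{stable}, $\nu$ is exact for all large $k$.
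\end{proof}

\begin{remark}
The number $\rho$ can be enormous. Unlike Theorem \ref{th1}, Theorem \ref{th2} does not give a useful bound on the number of iterations.
\end{remark}

\section{Application to worst-case problems}\label{sec:low}

The problems below are described with box constraints and convex piecewise affine costs. They are put in the form \eqref{dp} by translations, slack variables, and epigraph variables with bounds large enough never to be active. This does not change $d$. Variables fixed to constants are used to equalize dimensions and to make realizations distinct.

\subsection{Number of cuts}

\subsubsection{Model}
Fix $T$, $d$, the numbers $M_\tau$, the probabilities, the groups, and a stage $t\le T-1$. Put $N=N_t$, $G=G_{t+1}$ and $R=2^N$, and number the groups of stage $t+1$ from $1$ to $G$. Let $e_1,\ldots,e_d$ be the standard basis of $\R^d$. For $\kappa=1,\ldots,N$ and $g=1,\ldots,G$, define
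\[
\alpha_\kappa=2^\kappa,\qquad a_\kappa=\alpha_\kappa e_1,\qquad L_\kappa(s)=2\alpha_\kappa s_1-\alpha_\kappa^2,\qquad\gamma_g=R^{g-1},\qquad\Gamma=\sum_g\gamma_g.
\]
Let $u_i=e_i/2$ for $i=1,\ldots,d$, and $u_0=-(u_1+\cdots+u_d)$. The \emph{pieces with label $\kappa$} are
\[
L_\kappa(s)+\langle u_i,s-a_\kappa\rangle\quad(i=0,\ldots,d)\ \text{ in group }1,\qquad\gamma_gL_\kappa(s)\ \text{ in group }g\ge2.
\]
There are $d+G$ pieces with each label.

Both $\alpha_\kappa-R\kappa$ and $-2\Gamma\alpha_\kappa$ are strictly decreasing in $\kappa$. So there is a convex piecewise affine function $h:\R\to\R$ that has slope $-2\Gamma\alpha_\kappa$ near $\alpha_\kappa-R\kappa$, for every $\kappa$.

The recursion $\kappa_0=1$, $\kappa_\tau=M_\tau(\kappa_{\tau-1}-1)+j_\tau$ numbers the nodes of stage $\tau$ from $1$ to $N_\tau$. The stages are as follows.
\begin{itemize}
\item A stage $\tau<t$ has zero cost, and its state is forced to be $\kappa_\tau e_1$.
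\item Stage $t$ chooses a state $s\in\mathbb B=[-2R,2R]^d$ at cost $h(s_1-R\kappa_t)$. We denote the subproblem at node number $\kappa$ by $P^{(\kappa)}$.
\item At stage $t+1$, for one index $j$ of each group $g$, we minimize $r/p_{t+1,j}$ subject to $r\ge C(s)$ for all pieces $C$ of group $g$.
\item All other subproblems after stage $t$ have zero cost and a zero matrix $B$.
\end{itemize}
Assumptions (H1) and (H2) hold, and on $\mathbb B$ the function $F_{t+1,g}$ is the maximum of the pieces of group $g$. The initial cuts are pieces at stage $t+1$, zero at later stages, and sufficiently negative constants at earlier stages.

\subsubsection{Results}

\begin{lemma}\label{label}
The unique optimal state of $P^{(\kappa)}$ in \eqref{dp} is $a_\kappa$. If $S$ is a bundle of pieces and $a_\kappa$ is an optimal state in \eqref{primal} for $P^{(\kappa)}$ and $S$, then $S$ contains all $d+G$ pieces with label $\kappa$.
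\end{lemma}

\begin{proof}
For a label $\kappa'$ let $D=|\alpha_\kappa-\alpha_{\kappa'}|$. Then $L_{\kappa'}(a_\kappa)=\alpha_\kappa^2-D^2$, and the pieces of group $1$ with label $\kappa'$ differ from this value at $a_\kappa$ by at most $D/2$. Different labels $\kappa'$ give different integers $D$. For integers $0\le D<D'$ we have $D'^2-D^2>(D+D')/2$. Thus, within a group, a smaller $D$ gives a strictly larger value at $a_\kappa$.

The pieces of $S_g$ that are active at $a_\kappa$ therefore share a label $\kappa(g)$. The subdifferential of $h(s_1-R\kappa)+\cQ_{t+1}[S](s)$ at $a_\kappa$ is
\[
2\sum_g\gamma_g(\alpha_{\kappa(g)}-\alpha_\kappa)\,e_1+\operatorname{conv}\{u_i:i\in I\},
\]
where $I$ indexes the active pieces of group $1$. If $S$ contains all pieces, this set is $\operatorname{conv}\{u_0,\ldots,u_d\}$. It has $0$ in its interior, which proves the first assertion.

Now suppose that $a_\kappa$ is optimal for $S$. It is interior to $\mathbb B$, so the subdifferential contains $0$. The coefficient of $e_1$ above is an integer, and the first coordinates of the $u_i$ lie in $[-1/2,1/2]$. Hence $\sum_gR^{g-1}(\alpha_{\kappa(g)}-\alpha_\kappa)=0$. Each difference is less than $R$ in absolute value, so successive reductions modulo $R$ give $\kappa(g)=\kappa$ for all $g$. Finally, $0\in\operatorname{conv}\{u_i:i\in I\}$ forces $I=\{0,\ldots,d\}$.
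\end{proof}

\begin{theorem}\label{th3}
For this problem there is $\varepsilon>0$ such that, under (H4), the following hold for every strategy, every sequence of paths and every way of breaking ties.
\begin{itemize}
\item[(i)] If all bundles $S_{t+1}^k$ and $\hS_{t+1}^k$ have fewer than $m_t(d+G_{t+1})$ cuts, then $z_{\inf}^k\le\cQ_1(x_0)-\varepsilon$ for all $k$.
\item[(ii)] If $|S_{t+1}^{k-1}|<N_t(d+G_{t+1})$, then the policy of iteration $k$ is not optimal.
\end{itemize}
\end{theorem}

\begin{proof}
All cuts of stages after $t+1$ are zero. In a nontrivial subproblem of stage $t+1$, the optimal multipliers of the constraints $r\ge C(s)$ form a simplex: they are nonnegative, sum to $1/p_{t+1,j}$, and vanish on inactive pieces. An extreme optimal dual solution therefore charges a single piece. So every cut of stage $t+1$ is a piece.

An optimal policy chooses the state $a_\kappa$ at node $\kappa$, for each $\kappa$. Hence (ii) follows from Lemma \ref{label}.

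For (i), observe that $v(P^{(\kappa)},S)=v^*(P^{(\kappa)})$ implies that $a_\kappa$ is optimal for $S$, since $\cQ_{t+1}[S]\le\cQ_{t+1}$. There are finitely many bundles of pieces. By Lemma \ref{label}, there is thus $\delta>0$ such that
\[
v(P^{(\kappa)},S)\le v^*(P^{(\kappa)})-\delta\quad\text{whenever $S$ lacks a piece with label }\kappa.
\]
This proves (i) for $t=1$.

Let $t\ge2$, let $p$ be the smallest of all the $p_{\tau j}$, and let $g$ be a group of stage $t$ with $m_t$ elements. Take the initial cuts of stages $2,\ldots,t$ at least $\delta$ below the functions they approximate. For any $x\in\cX_{t-1}$, the subproblems $(t,x,j)$, $j\in g$, have $m_t$ different numbers $\kappa$. The bundle $\hS_{t+1}^k$ is too small to contain all pieces with these labels. By \eqref{cut}, $C_{tg}^k\le F_{tg}-p\delta$ on the whole of $\cX_{t-1}$, for every $k$.

It follows that $\cQ_t[S]\le\cQ_t-p\delta$ on $\cX_{t-1}$ for every bundle $S$ that is used. So every subproblem of stage $t-1$ has a value at least $p\delta$ below its true value. Applying \eqref{cut} in the same way at stages $t-1,\ldots,2$ gives (i) with $\varepsilon=p^{t-1}\delta$.
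\end{proof}

Theorems \ref{th2} and \ref{th3} together give the table in the introduction. The lower bounds concern the selection of computed cuts. They do not apply to methods that replace cuts by convex combinations, such as that of \cite{BGLM}.

\subsection{Number of iterations}

\subsubsection{Model}
Fix $T\ge2$, $J\ge1$ and $0<p\le1/2$. Let $u_1=1$ and $u_t=\eta_tu_{t-1}$ for $2\le t\le T-1$, where $\eta_t=1$ with probability $p$ and $\eta_t=0$ otherwise. A stage $t<T-1$ has state $u_t$ and zero cost. Stage $T-1$ chooses a state $y\in[0,u_{T-1}]$ at cost $-y$. Stage $T$ is deterministic, with cost
\[
\psi(y)=\max\{0,\ell_1(y),\ldots,\ell_J(y)\},\qquad\ell_i(y)=2^{J+1-i}(y-2^{-i}).
\]
The initial cut of stage $T$ is $0$. Paths are sampled independently, so $\pi_t=p^{t-1}$ for $t\le T-1$.

\subsubsection{Results}

\begin{proposition}\label{pr1}
For this problem, the bound on $\mathbb E[K]$ in \eqref{bound} is at most $14Jp^{-(T-2)}$. For every strategy and every choice of optimal solutions, the expected number of iterations before the first optimal policy is at least $Jp^{-(T-2)}$. When the policy is optimal, every selector of Example \ref{ex:sel} selects at least $J$ cuts at stage $T$.
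\end{proposition}

\begin{proof}
For $t\le T-1$ there are at most two groups and two incoming states, so $\Phi_t\le4$. Also $\Phi_T\le2J+1$. Since $\sum_{t=1}^{T-2}p^{-(t-1)}\le p^{-(T-2)}$, the bound in \eqref{bound} is at most $(4J+10)p^{-(T-2)}$.

At $y=0$ the only active function in $\psi$ is $0$. At $y=2^{-i}$ with $0\le i<J$ it is $\ell_{i+1}$. Indeed, $\ell_m(y)\le0$ for $m\le i$, and $\ell_m(y)<2^{J-2i-1}=\ell_{i+1}(y)$ for $m>i+1$. So the cuts computed at these points are $0$ and $\ell_{i+1}$ respectively.

Consider a bundle contained in $\{0,\ell_1,\ldots,\ell_J\}$, and note that each $\ell_i$ has slope at least $2$. If $u_{T-1}=0$, or if the bundle lacks the cut $0$, the decision is $y=0$. Otherwise it is $y=2^{-i}$, where $i$ is the largest index in the bundle, or $i=0$ if the bundle is $\{0\}$.

By induction, until $\ell_J$ is computed all cuts belong to this set, and $\ell_1,\ell_2,\ldots$ first appear in this order. Each new one requires a visit of the node with $u_{T-1}=1$. At this node the only optimal decision is $2^{-J}$, which requires $\ell_J$. The expected number of iterations needed for $J$ visits is $Jp^{-(T-2)}$. Finally, $\ell_i$ is the only cut that equals $\psi$ at the trial point $2^{-(i-1)}$, so every selector keeps it.
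\end{proof}

For $T=2$, the strategy of Example \ref{ex:last} solves this problem with two cuts, whatever $J$ is.

\subsection{LML 1 without extreme points}

\subsubsection{Model}
The problem is deterministic with $T=4$:
\begin{itemize}
\item stage 1 chooses $u\in[-1,1]$ at zero cost;
\item stage 2 chooses $(y,z)\in[0,1]\times[-2,2]$ at cost $|z-u|$;
\item stage 3 chooses $q\in[-1,1]$ and pays $|y|+2|z|$;
\item stage 4 pays $|q|$.
\end{itemize}
The optimal value is $0$, and all initial cuts are $0$.

\subsubsection{Results}

\begin{proposition}\label{pr2}
For this problem, LML 1 with $\hS_t^k=S_t^k$ admits a run in which all primal and dual solutions are optimal and the policy of every iteration $k\ge4$ has cost $1$. Thus (C2) cannot be omitted from Theorem \ref{th1}, nor (H4) from Corollary \ref{cor}.
\end{proposition}

\begin{proof}
Every subgradient of the value function of a linear program comes from an optimal dual solution, so it suffices to specify the cuts. The first three iterations can be taken as follows:
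\[
\begin{array}{c|ccc|ccc}
k&u&(y,z)&q&C_4^k&C_3^k&C_2^k\\\hline
1&0&(1,0)&1&q&y-1&-1\\
2&0&(0,0)&-1&-q&0&0\\
3&0&(0,0)&0&q&\frac23y+2z&0
\end{array}
\]
From the backward pass of iteration $2$ on, the bundle of stage $4$ is $\{q,-q\}$. The stage $3$ subproblem then has solution $q=0$ and value $|y|+2|z|$. At the trial point $(0,0)$ we may therefore take, for $k\ge3$,
\[
C_3^k(y,z)=(1-1/k)\,y-2(-1)^kz.
\]
If all these trial points equal $(0,0)$, then LML 1 selects $S_3^k=\{0,C_3^k\}$. Indeed, $C_3^2=0$ is the oldest highest cut at $(0,0)$, and $C_3^k$ is the only highest cut at $(1,0)$.

Let $k\ge4$, and suppose that $S_3^{k-1}=\{0,C_3^{k-1}\}$ and $S_2^{k-1}=\{0\}$. The first stage may choose $u=(-1)^k$. With $\zeta=uz$, the second stage minimizes
\[
|\zeta-1|+\max\Big\{0,\ \frac{k-2}{k-1}\,y+2\zeta\Big\}.
\]
The unique minimizer is $(y,z)=(0,0)$, so the policy has cost $1$.

In the backward pass the bundle is $\{0,C_3^k\}$, in which the sign of $2\zeta$ is reversed. The point $(y,z)=(0,u)$ now has value $0$. The value function is nonnegative, so we may take $C_2^k=0$. Then $S_2^k=\{0\}$, which completes the induction.
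\end{proof}

By Theorem \ref{th1}, this failure disappears if LML 1 is applied in Step 4 instead of Step 3.

\section{Conclusion}

SDDP and MuDA with Level 1, or with any selector applied after the backward pass, converge in a finite number of iterations whichever optimal solutions the subproblems return. The expected number of nonoptimal iterations is controlled by the cells of the true recourse functions, and this bound is sharp up to a constant.

With extreme dual solutions and lexicographic tie-breaking, we found the exact number of cuts needed for the optimal value and for an optimal policy. When consecutive stages have $M\ge2$ realizations, the multicut method needs $d+M$ cuts for the optimal value, fewer than the $M(d+1)$ needed by the single cut method.

We have not tested these strategies numerically. It also remains to quantify how the number of iterations grows as the number of cuts approaches these thresholds.

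\end{document}
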